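\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\newcommand{\E}{\mathbb{E}}
\newcommand{\spn}[1]{\langle #1\rangle}

\begin{document}

\title{Analysis of the Square-Root Overhead\\ beyond the LT Decoder}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The ripple of the LT decoder fluctuates on the scale $\sqrt k$, and LT-codes pay for this in overhead. We show that three natural remedies fail. Consider a linear code of length $n$ and rate bounded away from $0$ and $1$, whose symbols arrive in random order. Belief propagation with any $M$ parity checks and no state variables has expected overhead $\Omega(\sqrt n/\log^{3/2}(nM))-1$. Thus, for every such code, constant overhead requires $\exp(\Omega(n^{1/3}))$ checks. On any binary Tanner graph with state variables and $n^{1+o(1)}$ edges, the expected overhead is at least $n^{1/2-o(1)}$. Finally, take a Raptor code whose precode has rate bounded below and whose degree distribution is not concentrated on one degree. At overhead $o(\sqrt k)$, with probability close to one, every pivot order for Gaussian elimination costs $\Omega(k^{3/2})$ operations when cancellations are ignored.
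\end{abstract}

\section{Introduction}
Familiarity with LT-codes, Raptor codes and belief propagation (BP) on erasures is taken for granted; \cite{luby} and \cite{raptor} supply the background.

The \emph{overhead} of a decoder is the number of symbols it collects beyond the dimension $k$. It is measured in received symbols, so it comes on top of any fluctuation in the number of erasures. Random binary codes have constant expected overhead but are expensive to decode. LT-codes are decoded in nearly linear time, with overhead $O(\sqrt k\ln^2k)$ \cite{luby}.

Karp et al. \cite{finite} computed the expected size of the ripple of the LT decoder. Maatouk and Shokrollahi \cite{second} found that its standard deviation is $O(\sqrt k)$, and proposed to design codes whose expected ripple stays several standard deviations above zero. Fluctuations of the same order govern standard LDPC ensembles \cite{amru,dm}. One would like to know whether this margin belongs to particular ensembles or to fast decoding itself. A designer could choose the graph by hand, add redundant checks or state variables, or replace BP by sparse Gaussian elimination.

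Earlier work leaves these options open. Lower bounds on the number of redundant checks, as in \cite{sv}, depend on the minimum distances of the code and its dual. Repair sets of size $r$ force a gap to capacity of $e^{-O(r)}$ \cite{mcw}, which says nothing once $r$ is a large multiple of $\log n$. The cost of elimination has been analyzed for particular strategies, such as random inactivation \cite{llb} and banded elimination \cite{csr}.

We go beyond the LT decoder in two directions. First, we bound the expected overhead $s$ of BP for every linear code of length $n$ and rate bounded away from $0$ and $1$. With $M$ checks and no state variables,
\begin{equation}\label{one}
s+1\ge c\,\frac{\sqrt n}{\ln^{3/2}(nM)}
\end{equation}
(Theorem \ref{redundant}). The checks may have any weights and any dependencies. For binary Tanner graphs with state variables and at most $N\ge n$ edges,
\begin{equation}\label{two}
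s+1\ge c\,\frac{\sqrt n}{\ln^{14}n}\Big(\frac nN\Big)^3
\end{equation}
(Theorem \ref{states}). So no such graph of nearly linear size improves on the exponent $1/2$ of LT-codes. Both bounds rest on a second moment inequality, Theorem \ref{cells}, which shows that the early steps of a decoder reveal little about how many symbols were received.

Second, we consider maximum likelihood decoding of Raptor codes whose precode has rate bounded below and whose degree distribution is not concentrated on one degree. Below overhead $\sqrt k$, Gaussian elimination has cost of order at least $k^{3/2}$, even if the pivots are chosen optimally after all symbols have arrived (Theorem \ref{gauss}). As is usual for sparse matrices, this cost ignores cancellations.

\section{Preliminaries - notation and two inequalities}
The positions $[n]=\{1,\dots,n\}$ arrive in uniformly random order, and $S_\ell$ is the set of the first $\ell$. If a decoder first knows the whole codeword after $\tau$ arrivals, its expected overhead is $\E\tau-k$. Under $\Pr_p$, the set $S$ contains each position independently with probability $p$. We fix $\alpha\in(0,1/4]$, and $c$ denotes positive constants depending only on $\alpha$.

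\begin{theorem}\cite{harris}\label{harris}
Under $\Pr_p$, two increasing events are nonnegatively correlated. An increasing and a decreasing event are nonpositively correlated.
\end{theorem}

\begin{theorem}\cite{bt}\label{kk}
Let a family of subsets of $[K]$ be closed under taking subsets, and let $q_d$ be the fraction of the $d$-subsets that belong to it. Then $q_{d+1}\le q_d^{1+1/d}$ for $1\le d<K$.
\end{theorem}

\section{A Bound on the Sensitivity to the Number of Received Symbols}
A procedure that inspects only a part of the positions cannot estimate $|S|$ accurately. Arguments of this kind bound the sharpness of thresholds in \cite{wilson,os}. They do not apply directly here, because a decoder with many checks may inspect every position before it makes one step. We use instead the form of what the decoder learns: a few positions were received, and many small sets were not received in full.

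A \emph{$(u,w)$-cell} is a family
\[
\{S\subseteq[n]:\ U\subseteq S,\ B\not\subseteq S\text{ for all }B\in\mathcal B\},
\]
where $|U|\le u$ and every $B\in\mathcal B$ has at most $w$ elements. The number of sets in $\mathcal B$ is unrestricted.

Fix a cell and an integer $\ell$ with $|U|<\ell<n$, and put $r=\ell-|U|$. Assume that the cell has $f_\ell>0$ members of size $\ell$. It then has members of size $\ell-1$ too. For a member $S$, call $v\notin S$ \emph{blocked} if $S\cup\{v\}$ is not a member. Let $y(S)$ be the number of blocked positions, and $\bar y_\ell$ its average over the members of size $\ell$. The next claim uses the double counting of Moon and Moser \cite{mm}, which de Caen \cite{decaen} extended to hypergraphs.

\begin{claim}\label{moon}
$\bar y_{\ell-1}\ge\big(1-\frac{w-1}{r}\big)\bar y_\ell$.
\end{claim}
\begin{IEEEproof}
Count the triples $(G,v,v')$ in which $G$ is a member of size $\ell-1$, $v\notin G$ is not blocked for $G$, and $v'$ is blocked for $G$. With $x(G)=n-\ell+1-y(G)$, their number is $\sum_Gx(G)y(G)$. Since $x+y$ is constant and $\sum_Gx(G)=rf_\ell$, this is at most $rf_\ell\bar y_{\ell-1}$.

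Conversely, let $v'$ be blocked for a member $S$ of size $\ell$. Some $B\in\mathcal B$ satisfies $v'\in B\subseteq S\cup\{v'\}$. Every $v\in S\setminus(U\cup B)$ gives a triple $(S\setminus\{v\},v,v')$. Hence there are at least $(r-w+1)f_\ell\bar y_\ell$ triples.
\end{IEEEproof}

Let $P_\ell$ be the probability that $S_\ell$ lies in the cell, and put $b_\ell=\bar y_\ell/(n-\ell)$. Computing in two ways the probability that $S_\ell$ and $S_{\ell+1}$ both lie in the cell gives
\begin{equation}\label{flow}
P_\ell(1-b_\ell)=P_{\ell+1}\Big(1-\frac{|U|}{\ell+1}\Big).
\end{equation}
Claim \ref{moon} gives $b_\ell-b_{\ell-1}\le b_\ell\big(\frac{w-1}{r}+\frac1{n-\ell}\big)$. For $\ell\ge2u$ we have $r\ge\ell/2$, and therefore
\begin{equation}\label{curv}
\begin{split}
\frac{P_\ell}{P_{\ell-1}}-\frac{P_{\ell+1}}{P_\ell}
&=(b_\ell-b_{\ell-1})\frac\ell r+(1-b_\ell)\frac{|U|}{r(r+1)}\\
&\le b_\ell\Big(\frac{4(w-1)}{\ell}+\frac2{n-\ell}\Big)+\frac{4u}{\ell^2}.
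\end{split}
\end{equation}

Now suppose that all subsets of $[n]$ are partitioned into $(u,w)$-cells. Multiply (\ref{curv}) by $P_\ell$ and sum over the cells with $P_\ell>0$. These include all cells with $P_{\ell+1}>0$. The left side thus becomes $\sum P_\ell^2/P_{\ell-1}-1$, the $\chi^2$-divergence between the distributions of the cells of $S_\ell$ and $S_{\ell-1}$. Summing (\ref{flow}) shows that $\sum P_\ell b_\ell\le u/\ell$. So
\[
\chi^2\le\frac{4uw}{\ell^2}+\frac{2u}{\ell(n-\ell)}.
\]
For $\alpha n/2\le\ell\le(1-\alpha)n$ this is at most $20uw/(\alpha n)^2$. Total variation distance is at most $\frac12\sqrt{\chi^2}$, and the triangle inequality yields the following.

\begin{theorem}\label{cells}
Partition the subsets of $[n]$ into $(u,w)$-cells, where $1\le u\le\alpha n/4$ and $w\ge1$. For $\alpha n/2\le\ell\le m\le(1-\alpha)n$, the distributions of the cells containing $S_\ell$ and $S_m$ are at total variation distance at most
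\[
3(m-\ell)\sqrt{uw}\,/\,(\alpha n).
\]
\end{theorem}

\section{A Bound on the Overhead with Redundant Checks}
Linearity is not needed in this section. Let $\mathcal C\subseteq\Sigma^n$ be a code over a finite alphabet, with $k=\log_{|\Sigma|}|\mathcal C|$. A set of positions \emph{determines the codeword} if restriction to it is injective on $\mathcal C$. Such a set has at least $k$ elements.

A \emph{rule} is a pair $(T,i)$ with $i\notin T$ such that, on $\mathcal C$, symbol $i$ is a function of the symbols in $T$. The decoder has an ordered list of $R$ rules and applies them for as long as it can. BP with $M$ checks is such a decoder, with $R\le nM$. We call an integer $w\ge1$ a \emph{width} of the decoder if all its rules have $|T|\le w$, or if
\begin{equation}\label{width}
w\ge\alpha^{-1}\ln\big(20(n+1)R\big).
\end{equation}

Fix integers $m,t$ with $\alpha n\le m\le(1-\alpha)n$ and $1\le t\le\alpha n/(4w)$. We examine a received set $S$ by the following \emph{probe}, which starts with $U=D=\emptyset$. A rule $(T,i)$ is \emph{eligible} if $i\notin U\cup D$ and its \emph{remainder} $T\setminus(U\cup D)$ has at most $w$ elements. At each step the probe takes the first eligible rule whose remainder lies in $S$. It adds the remainder to $U$ and $i$ to $D$. The probe is \emph{long} if it completes $t$ steps, at which point it stops. It is \emph{short} if it runs out of rules earlier.

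Throughout, $U\subseteq S$, $U\cap D=\emptyset$, and the symbols in $U$ determine those in $D$. The sets $S$ that produce a given sequence of rules form a $(tw,w)$-cell. Indeed, the remainders of the chosen rules must lie in $S$, and those of the eligible rules that were passed over must not. Theorem \ref{cells} therefore applies to the event that the probe is long.

\begin{claim}\label{short}
With probability at least $19/20$, the probe on $S_m$ is long or the decoder recovers fewer than $t$ symbols outside $S_m$.
\end{claim}
\begin{IEEEproof}
Call $S$ exceptional if, when the probe stops, some rule has a remainder of more than $w$ elements that lies in $S$.If the probe is short and $S$ is not exceptional, every rule with $T\subseteq S\cup D$ has $i\in U\cup D$. The decoder then recovers nothing outside $S\cup D$, and $|D|<t$.

If all rules have $|T|\le w$, no set is exceptional. Otherwise take $p=m/n$. Given its cell, $S\setminus U$ is conditioned on a decreasing event. By Theorem \ref{harris}, $S$ is exceptional with $\Pr_p$-probability at most $Rp^w\le Re^{-\alpha w}$. Since $\Pr_p(|S|=m)\ge1/(n+1)$, the claim follows from (\ref{width}).
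\end{IEEEproof}

Assume that, with probability at least $2/3$, the set $S_m$ determines the codeword and the decoder recovers at least $t$ symbols outside it. Then $m\ge k$. Assume also that $\alpha\sqrt t/(240w)>40$, and put
\[
j=\Big\lfloor\frac{\alpha n}{60w\sqrt t}\Big\rfloor\ge\frac{\alpha n}{120w\sqrt t}.
\]
The inequality holds because the quantity being rounded is at least $\sqrt t/15\ge1$. By Claim \ref{short} and Theorem \ref{cells}, the probe on $S_{m-j}$ is long with probability at least $2/3-1/10$.

Condition on such an $S_{m-j}$. Let $U,D$ be the sets found by its probe, and let $Z=|D\cap S_m|$. Then $Z$ is a nonnegative constant plus a hypergeometric variable. Its mean is at least $tj/n\ge80$, and its variance is at most its mean. By Chebyshev's inequality, $Z\ge tj/(2n)$ with probability at least $19/20$.

Since $2/3-3/20>1/3$, there is an outcome in which $Z\ge tj/(2n)$ and $S_m$ determines the codeword. As in \cite{kt}, we discard the recoverable symbols. The set $S_m\setminus D$ contains $U$, so it still determines the codeword. Hence $m-k\ge Z\ge\alpha\sqrt t/(240w)$. This proves the first part of the next theorem.

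\begin{theorem}\label{redundant}
Consider any code of length $n$ and any decoder of width $w$. Let $\alpha n\le m\le(1-\alpha)n$ and $1\le t\le\alpha n/(4w)$. Suppose that, with probability at least $2/3$, the set $S_m$ determines the codeword and the decoder recovers at least $t$ further symbols. Then
\[
m-k\ge\frac{\alpha\sqrt t}{240\,w}-40.
\]
In particular, for a linear code with $2\alpha n\le k\le(1-2\alpha)n$, the expected overhead $s$ of BP with any $M\ge1$ checks on the code symbols satisfies (\ref{one}).
\end{theorem}

For the second part, take the least $w$ satisfying (\ref{width}) with $R=nM$, and put $t=\lfloor\alpha n/(4w)\rfloor$ and $m=k+\lfloor3s\rfloor$. If $t=0$ or $3s>\alpha n$, then (\ref{one}) is immediate. Otherwise BP finishes on $S_m$ with probability at least $2/3$ by Markov's inequality, and the first part applies.

The theorem does not require the decoder to finish. On a code with constant maximum likelihood overhead and rate in the above range, BP with polynomially many checks stalls at that overhead, with constant probability, after $O(\log^2n)$ symbols.

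\section{Toward a Bound for Arbitrary Tanner Graphs}
Now let the graph be binary and contain state variables, which are never transmitted. This covers LT and Raptor codes truncated to $n$ output symbols, repeat-accumulate codes, and polar codes under BP. The code is the projection of the solution space on the $n$ transmitted symbols. Let $2\alpha n\le k\le(1-2\alpha)n$, and let the graph have at most $N\ge n$ edges.

A state that is not determined by the codeword is never recovered, so we delete it together with its checks. Every remaining variable is a linear form on the code. Using partial sums, we replace a check of degree $d$ by $d$ checks with three terms, and we treat the zero form as known. This does not weaken BP and leaves at most $N$ checks.

Write $x_i$ for the form of position $i$. Put $x_B=\sum_{i\in B}x_i$, and let $\spn S$ be the span of the $x_i$ with $i\in S$. Set
\begin{gather*}
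j=\lceil\sqrt{n\ln n}\,\rceil,\quad p=\frac{k-2j}{n},\quad w=\lceil4\alpha^{-1}\ln n\rceil,\\
u=\Big\lfloor\frac{\alpha^2n^2}{1200j^2w}\Big\rfloor,\quad\pi=\frac{u}{240wN},\quad\eta=\frac{\pi}{4w}.
\end{gather*}
In proving (\ref{two}) we may assume that $n$ is large, $N\le n^2$ and $s\le j/10$. Then $n^{-2}\le\pi\le p$ and $w\le u\le\alpha n/8$. Define
\[
e_i=\Pr\nolimits_p\big(x_i\in\spn{S\setminus\{i\}}\big),\qquad W_0=\{i:e_i\ge\eta^3\}.
\]

\begin{claim}\label{area}
$|W_0|\le(s+1)n/(j\eta^3)$.
\end{claim}
\begin{IEEEproof}
We use the area argument of \cite{akt}. The nullity $\nu(S)=|S|-\dim\spn S$ is increasing, and $\nu(S_k)\le\nu(S_\tau)=\tau-k$. At density $p+j/n$, Hoeffding's inequality thus gives $\E\nu(S)\le s+ne^{-2j^2/n}\le s+1$. The derivative of $\E\nu(S)$ with respect to the density is $\sum_ie_i$, evaluated at that density, and it is nondecreasing. So $(j/n)\sum_ie_i\le s+1$.
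\end{IEEEproof}

Call a form $h$ of the graph \emph{common} if $\Pr_p(h\in\spn S)\ge\pi$, and \emph{rare} otherwise. The forms $0$ and $x_i$ are common. For a common $h$, choose a set $B_h$ that maximizes
\[
q^{|B|}\Pr\nolimits_p(h+x_B\in\spn S),\qquad q=pe^{1/w}\le e^{-\alpha}.
\]
This way of extracting a kernel is familiar from the study of sunflowers \cite{alwz}. The maximum is at least $\pi$, so $|B_h|\le w/2$. Also $B_0=\emptyset$. The next claim says that, outside $W_0$, these sets add as the forms do.

\begin{claim}\label{kernel}
For every $i$, we have $B_{x_i}\triangle\{i\}\subseteq W_0$. For every check $h_1+h_2+h_3=0$ among common forms, we have $B_{h_1}\triangle B_{h_2}\triangle B_{h_3}\subseteq W_0$.
\end{claim}
\begin{IEEEproof}
Fix a common $h$ and a position $v$. Put $g=h+x_{B_h}$ and $\sigma=\Pr_p(g\in\spn S)$. If $g$ lies in $\spn S$ but not in $\spn{S\setminus\{v\}}$, then $v\in S$ and $g+x_v\in\spn{S\setminus\{v\}}$. These two events are independent. By the choice of $B_h$, they occur together with probability at most $p\sigma/q$.

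Let $\mathcal E_{h,v}$ be the increasing event that $g\in\spn{S\setminus\{v\}}$ and $B_h\setminus\{v\}\subseteq S$. By Theorem \ref{harris},
\[
\Pr\nolimits_p(\mathcal E_{h,v})\ge(1-e^{-1/w})\,\sigma p^{|B_h|}\ge\frac{e^{-1/2}\pi}{2w}\ge\eta.
\]
On this event, $\spn{S\setminus\{v\}}$ contains $h+x_v$ if $v\in B_h$, and contains $h$ otherwise.

If $v$ lies in an odd number of $B_{h_1},B_{h_2},B_{h_3}$, the three corresponding events together imply $x_v\in\spn{S\setminus\{v\}}$. So $e_v\ge\eta^3$, again by Theorem \ref{harris}.

If $i\notin B_{x_i}$, then $\mathcal E_{x_i,i}$ gives $e_i\ge\eta$. If $v\in B_{x_i}\setminus\{i\}$, then $\mathcal E_{x_i,v}\cap\{i\in S\}$ gives $e_v\ge p\eta\ge\eta^3$.
\end{IEEEproof}

Suppose that $|W_0|\le u/2$. We use a probe that keeps a set $W$, initially $W_0$, and records $S\cap W$. At each step it takes, in a fixed order, the first pair $(h,T)$ such that $h$ is rare and unmarked, and
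\[
T\subseteq S\setminus W,\qquad|T|\le w,\qquad h\in\spn{(S\cap W)\cup T}.
\]
It marks $h$. It then adds to $W$ the set $T$ and the sets $B_g$ of all common forms $g$ that share a check with $h$. If this would make $|W|>u$, the probe \emph{overflows} and stops without recording anything further. It also stops when no pair qualifies.

The sets $S$ with a given record form a $(2u,w)$-cell. An erased position of $W$ is a forbidden singleton, and a pair passed over because $T\not\subseteq S$ gives the forbidden set $T$.

\begin{claim}\label{stuck}
If the probe does not overflow, BP recovers no symbol outside $S\cup W$.
\end{claim}
\begin{IEEEproof}
Let $W$ be the final set. We show by induction that each form $h$ known to BP equals $x_{T_h}$ for some $T_h\subseteq S$ with the following property. If $h$ is common, then $T_h\setminus W=B_h\setminus W$. If $h$ is rare, then $h$ is marked and $T_h\subseteq W$.

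This holds for $0$, and for the received symbols by Claim \ref{kernel}. Suppose that a check yields $h_3=h_1+h_2$, and put $T=T_{h_1}\triangle T_{h_2}$. Then $h_3=x_T$ and $|T\setminus W|\le w$.

If $h_3$ is rare, it is marked, for otherwise $(h_3,T\setminus W)$ would qualify. Hence $h_3\in\spn{S\cap W}$.

If all three forms are common, Claim \ref{kernel} lets us take $T_{h_3}=T$.

In the remaining case $h_3$ is common and $h_1$ or $h_2$ is marked. The sets $B_g$ of the common forms of the check then lie in $W$. So $T$ and $B_{h_3}$ both lie in $W$, and we again take $T_{h_3}=T$.

Finally, if BP knows $x_i$ and $i\notin W$, then $i\in B_{x_i}\setminus W\subseteq S$.
\end{IEEEproof}

Marking a form that occurs in $d$ checks adds at most $2wd$ positions to $W$. A marked form is rare and lies in $\spn S$. Under $\Pr_p$, the expected number of positions that the probe tries to add is thus at most $6w\pi N=u/40$. So it overflows with probability at most $1/20$.

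With probability at least $1/2$ we have $k-3j\le|S|\le k-j$. Hence for some $\ell$ in this range, the probe on $S_\ell$ overflows with probability at most $1/10$.

On the other hand, BP finishes on $S_{k+j}$ with probability at least $1-s/j\ge9/10$. Since $k+j+u<n$, Claim \ref{stuck} shows that the probe then overflows. But by Theorem \ref{cells} the two overflow probabilities differ by at most $12j\sqrt{2uw}/(\alpha n)<1/2$.

This contradiction shows that $|W_0|>u/2$. Claim \ref{area} now gives $s+1\ge uj\eta^3/(2n)$. Here $u$ has order $n/\ln^2n$ and $\eta$ has order $n/(N\ln^4n)$, so we obtain the following.

\begin{theorem}\label{states}
Consider a binary linear code with $2\alpha n\le k\le(1-2\alpha)n$, represented by any Tanner graph with state variables and at most $N\ge n$ edges. The expected overhead $s$ of BP satisfies (\ref{two}). In particular, $N=n^{1+o(1)}$ implies $s\ge n^{1/2-o(1)}$, and $s\le n^{o(1)}$ implies $N\ge n^{7/6-o(1)}$.
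\end{theorem}

\section{A Bound on the Cost of Gaussian Elimination}
Consider a Raptor code whose precode has dimension $k$, length $K\le\kappa k$, and an arbitrary parity-check matrix. Each output symbol independently chooses a degree $d\ge1$ with probability $\Omega_d$, and then a uniformly random support of size $d$. We assume that $\max_d\Omega_d\le1-\gamma$, where $\gamma>0$. The \emph{decoding matrix} consists of the checks and $m=k+s$ received rows.

An \emph{elimination} uses $K$ linearly independent pivot rows and an ordering of the columns. Number both so that the $i$th pivot is in position $(i,i)$. Start with the pattern of nonzero entries of these rows. At step $i$, let $L_i$ be the set of $a>i$ with $(a,i)$ in the pattern, and $R_i$ the set of $b>i$ with $(i,b)$ in the pattern. The step adds $L_i\times R_i$ to the pattern.

The \emph{cost} is $\sum_i|L_i||R_i|$, the number of matrix entries updated when cancellations are ignored \cite{rt}. BP is an elimination of cost zero. Inactivation decoding, with any strategy, is also an elimination.

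For a set $A$ of columns, let $e(A)$ be the number of received rows supported in $A$. Let $\rho(A)$ be the dimension of the projection of the precode on $A$. If the decoding matrix has rank $K$, then $k\le\rho(A)+m-e(A)$, that is,
\begin{equation}\label{hall}
e(A)-\rho(A)\le s\quad\text{for all }A.
\end{equation}

Put $\theta=\gamma/32$. Let $w\ge1$ be an integer, and assume that $s\le\theta k$ and $5w/\theta\le\theta k$. We first show that a cheap elimination makes (\ref{hall}) nearly tight on a set of intermediate size. The argument adapts the known relation between elimination orders and separators \cite{lrt,hk}.

\begin{claim}\label{sep}
If some elimination has cost at most $w^3$, there is a set $A$ with
\[
e(A)\ge\theta k,\quad\rho(A)\le3\theta k,\quad e(A)-\rho(A)\ge-5w/\theta.
\]
\end{claim}
\begin{IEEEproof}
Form the digraph $G$ on $[K]$ with an arc $a\to b$ when $a\ne b$ and entry $(a,b)$ is initially nonzero. If there is a path from $i$ to $b>i$ whose interior vertices are less than $i$, then $b\in R_i$. This holds because eliminating an interior vertex shortcuts the path. The same holds for $L_i$ with the arcs reversed.

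Give a vertex weight $1$ if its row is a received row, and weight $0$ otherwise. The total weight lies between $k$ and $2k$. Let $X$ initially consist of the vertices $i$ with $\min(|L_i|,|R_i|)>w$. There are at most $w$ of them. Let $G'$ be $G$ without these vertices.

Repeat the following as long as possible. Take the least $i$ such that the subgraph of $G'$ on the vertices up to $i$ has a strong component $Q$ of current weight at least $\theta k$. Then $i\in Q$. Add $i$ and the smaller of $L_i,R_i$ to $X$, and reset the weights in $Q$ to zero. There are at most $2/\theta$ rounds, so in the end $|X|\le w+2(w+1)/\theta\le5w/\theta$.

We show that every strong component $Q'$ of $G-X$ has original weight less than $\theta k$. If $Q'$ meets none of the sets $Q$, this follows from termination. Otherwise consider the first round in which it meets $Q$, and suppose that $R_i$ was added; the other case is symmetric. If $Q'$ had a vertex larger than $i$, we could walk from $i$ through $Q$ into $Q'$, and then within $Q'$ up to the first such vertex. That vertex would lie in $R_i\subseteq X$, which is impossible. So all vertices of $Q'$ are less than $i$. Its weights had not yet been reset, and the minimality of $i$ gives the bound.

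Now collect strong components of $G-X$, sinks first, until their union $I$ has original weight $\omega\ge\theta k$. This is possible since $|X|\le\theta k$, and it gives $\omega<2\theta k$. The rows in $I$ are supported in $A=I\cup X$, so $e(A)\ge\omega$. They include $|I|-\omega$ independent checks, so $\rho(A)\le|X|+\omega$.
\end{IEEEproof}

It remains to show that such a near equality is unlikely. Let $\mu(A)$ be the probability that an output symbol is supported in $A$. Choose constants $\beta\in(0,\gamma/2]$ and $\Delta\in\mathbb N$ with
\[
(2\beta)^\theta\le2^{-\kappa-3},\qquad\big(1-\tfrac1{2\kappa}\big)^\Delta\le\beta,
\]
and assume that $\beta k\ge\Delta$. By a union bound,
\begin{equation}\label{union}
\begin{split}
\Pr\big(\exists A:\ &\mu(A)\le2\beta,\ e(A)\ge\theta k\big)\\
&\le2^K2^m(2\beta)^{\theta k}\le2^{-k}.
\end{split}
\end{equation}
We may thus restrict attention to the deterministic family
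\[
\mathcal F=\{A:\ \rho(A)\le3\theta k,\ \mu(A)>2\beta\}.
\]
If it is nonempty, put $Y=\max_{A\in\mathcal F}\big(e(A)-\rho(A)\big)$.

\begin{claim}\label{anti}
For every integer $z\le s$, we have $\Pr(Y=z)\le C_0/\sqrt k$, where $C_0$ depends only on $\kappa$ and $\gamma$.
\end{claim}
\begin{IEEEproof}
A set $A\in\mathcal F$ omits at least $k-\rho(A)\ge k/2$ columns, and $\mu(A)\le\sum_d\Omega_d(|A|/K)^d$. Hence $|A|>2\beta K$ and $\sum_{d\le\Delta}\Omega_d\ge\beta$.

Let $d_0\le\Delta$ be least with $\lambda:=\sum_{d\le d_0}\Omega_d\ge\beta$. Then $\lambda\le\beta+1-\gamma\le1-\gamma/2$. Call a row \emph{low} if its degree is at most $d_0$, and \emph{high} otherwise.

Let $Y'$ be defined like $Y$ from the first $m-1$ received rows. Then $Y=Y'+1$ if the last row is supported in some maximizer for $Y'$, and $Y=Y'$ otherwise. Given the first $m-1$ rows, let $q_d$, $q_L$ and $q_H$ be the probabilities of an increase when the last row has degree $d$, is low, or is high.

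Put $a=q_{d_0}$. One maximizer alone gives $a\ge\beta^\Delta$. Theorem \ref{kk} gives $q_L\ge a$ and
\[
a-q_H\ge a(1-a^{1/d_0})\ge a(1-a)/d_0.
\]
Since $1-q_H=(1-a)+(a-q_H)$, it follows that
\begin{equation}\label{gap}
1-q_H\le(1+\Delta\beta^{-\Delta})(q_L-q_H).
\end{equation}

Now vary $\lambda$, keeping $\mathcal F$ and the distributions of low and of high rows fixed. We compute the derivative of $\Pr(Y>z)$ in two ways: row by row, and through the number $m_L$ of low rows. This gives
\begin{equation}\label{score}
\begin{split}
m\,\E\big[1_{Y'=z}(q_L-q_H)\big]
&=\frac{\E[1_{Y>z}(m_L-\lambda m)]}{\lambda(1-\lambda)}\\
&\le\sqrt{2m/(\beta\gamma)}.
\end{split}
\end{equation}

Except with probability $e^{-\gamma m/16}$, at least $\gamma m/4$ rows are high. If $Y=z$, a maximizer contains at most $s+3\theta k\le\gamma m/8$ received rows. Deleting a row outside it leaves $Y$ unchanged. By symmetry among the rows,
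\[
\E\big[1_{Y'=z}(1-q_H)\big]\ge\frac\gamma8\Big(\Pr(Y=z)-e^{-\gamma m/16}\Big).
\]
Together with (\ref{gap}) and (\ref{score}), this proves the claim.
\end{IEEEproof}

Suppose that an elimination of cost at most $w^3$ exists, and that the event in (\ref{union}) does not occur. By Claim \ref{sep} and (\ref{hall}), the family $\mathcal F$ is nonempty and $-5w/\theta\le Y\le s$. Summing Claim \ref{anti} over this range gives our last result. The cases excluded by the assumptions on $s$, $w$ and $k$ are covered by enlarging the constant.

\begin{theorem}\label{gauss}
Consider a Raptor code with a precode of dimension $k$ and length at most $\kappa k$, and with $\max_d\Omega_d\le1-\gamma$. Let $k+s$ output symbols be received, where $s\ge0$, and let $w\ge1$ be an integer. The probability that the decoding matrix has full column rank and admits an elimination of cost at most $w^3$ is at most
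\[
C(s+w)/\sqrt k,
\]
where $C$ depends only on $\kappa$ and $\gamma$.
\end{theorem}

Within this class, which contains Luby's codes, overhead $O(\sqrt k\ln^2k)$ therefore allows cost zero. At overhead $o(\sqrt k)$, the probability of decoding at cost $o(k^{3/2})$ tends to zero.

\section{Conclusion}
For codes of rate bounded away from $0$ and $1$, the exponent $1/2$ in the overhead of BP survives $\exp(n^{o(1)})$ redundant checks. For binary codes it also survives state variables in graphs of size $n^{1+o(1)}$. For the Raptor codes considered here, going below it forces elimination to cost $\Omega(k^{3/2})$.

These are lower bounds only, and we have not shown that their logarithmic factors are needed. The main case left open is that of graphs with state variables and arbitrary polynomial size. It also remains to extend Theorem \ref{gauss} to arbitrary distributions of output symbols. That theorem does not constrain algorithms that exploit cancellations or fast matrix multiplication.

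\end{document}
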